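# Almost Every AND/OR Tree Needs Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malach and Shalev-Shwartz showed that layerwise gradient descent learns every tree-structured AND/OR circuit under a distribution with local correlations, and that one such circuit requires depth-two networks of size $2^{\Omega(n^{1/3})}$. We ask whether this separation is typical, and how much local correlation a circuit forces on its own. Both questions lead to the threshold degree. We prove that almost every such circuit has threshold degree $n^{1/2-o(1)}$ and requires depth-two networks of size $2^{n^{1/2-o(1)}}$. Both exponents are the largest possible. We also determine the threshold degree of every regular AND/OR tree, of any depth and with any fan-ins. Up to a factor $n^{o(1)}$ it is $\sqrt{n/R}$, where $R$ is the largest imbalance between the AND and OR fan-ins in a top part of the tree. The exponents $1/3$ of Minsky and Papert and $(k-1)/(2k-1)$ of Sherstov are special cases. The proofs rest on a composition lemma that handles many levels of a tree at once.

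## 1 Introduction and Motivation

Consider circuits whose graph is a full binary tree with $n$ leaves and whose gates are AND, OR and their negations. Malach and Shalev-Shwartz (2019) attach to each of them a distribution under which every gate is correlated with the label, and show that a deep network then learns the circuit. They also exhibit a circuit that no small depth-two network expresses. The first result covers all circuits, while the second concerns a hand-picked one. It is natural to ask whether depth is needed for a typical circuit. A companion question is whether local correlations come from the circuit itself or only from the helpful distribution.

Three examples show that the answers depend on the arrangement of the gates. If all gates are AND, a single neuron suffices, and under every distribution some function of one bit is correlated with the label. If the top third of the levels are OR and the rest are AND, we get the function of Minsky and Papert (1969). Here some distribution makes every set of $\Omega(n^{1/3})$ bits independent of the label. If the levels alternate, this number rises to $\Omega(\sqrt n)$.

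The last bound is fragile. It multiplies an exact factor of $2$ over pairs of levels, and any constant loss per level changes the exponent. Nor can a typical circuit be handled by counting, since there are far fewer circuits than halfspaces.

We show that a typical circuit is nevertheless almost as hard as any. For almost every circuit, some distribution makes every set of $n^{1/2-o(1)}$ bits independent of the label, and depth-two networks need size $2^{n^{1/2-o(1)}}$. For trees whose gates are shared within each level, as in a convolutional network, we give formulas for both quantities that apply to every such tree.

## 2 Related Work

**Depth separation.** The lower bound of Malach and Shalev-Shwartz (2019) is derived from the sign-rank theorem of Razborov and Sherstov (2010). More recent separations include Krishnan and Mossel (2026) and Ren, Wang and Lee (2026). Our subject is the depth-two size of typical and of individual members of one fixed learnable class.

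**Threshold degree of formulas.** Minsky and Papert (1969) proved the bound $\Omega(n^{1/3})$ at depth two. The closest work to ours is Sherstov (2014). For every fixed $k$, he constructs a regular tree of depth $k$ with threshold degree $\Omega(n^{(k-1)/(2k-1)})$, and shows that this is the maximum over regular trees of that depth. Sherstov (2015) and Sherstov and Wu (2019) construct harder constant-depth circuits that are not regular trees. For the alternating binary tree, $\Omega(\sqrt n)$ follows because threshold degree is supermultiplicative under composition (Sherstov, 2013a) and $(x_1\wedge x_2)\vee(x_3\wedge x_4)$ is not a halfspace. So the worst-case exponent $1/2$ is not new.

These works identify extremal functions, and on the trees they treat their lower-order factors are better than ours. To our knowledge, the exponent was not known for random trees, or for regular trees with general fan-ins. For random Boolean functions without any circuit structure, see Anthony (2026).

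**Techniques.** We use the approximate degree of read-once formulas (Aaronson et al., 2021) as a black box. We compose dual objects block by block, following Shi and Zhu (2009), Lee (2009) and Sherstov (2013a), and reduce their error by products, as in Bun and Thaler (2015). The idea of carrying several degrees through the induction is from Sherstov (2014). The boxes used below and their Ferrers diagrams appear, in the language of cographs, in Epple and Huang (2020). Our additions are a notion of witness that is tested on squares of polynomials, its composition through an arbitrary box, and a balancing argument for random circuits.

## 3 Problem Setting

Inputs lie in $\{0,1\}^n$ with $n\ge4$, and the label of $x$ under $f$ is $y=2f(x)-1$. Logarithms are in base two and $d=\log n$. We write $a\approx b$ if $a$ and $b$ agree up to a factor $2^{O(d^{2/3}\log d)}=n^{o(1)}$. All implied constants are absolute.

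A **random circuit** is a full binary tree of depth $d$ whose gates are drawn independently and uniformly from $\{\wedge,\vee,\neg\wedge,\neg\vee\}$. Pushing the negations to the leaves gives a tree of independent uniform gates from $\{\wedge,\vee\}$, with some inputs negated.

A **regular tree** is a leveled read-once AND/OR formula in which the gates of each level have a common type and a common fan-in, at least two. Let $A_j$ and $O_j$ be the products of the fan-ins of the AND levels and of the OR levels among the top $j$ levels, for $j\ge0$. Define

$$R(F)=\max_j\max\Big\{\frac{A_j}{O_j},\frac{O_j}{A_j}\Big\},\qquad \tau(F)=\sqrt{\frac n{R(F)}}=\min_j\ \min\{A_j,O_j\}\sqrt{\frac{n}{A_jO_j}}.\tag{1}$$

The **threshold degree** $\deg_\pm f$ is the least degree of a polynomial $p$ with $y\,p(x)>0$ for all $x$. It does not increase under restrictions, and negating inputs does not change it.

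The **depth-two size** $s(f)$ is the least integer $s\ge2$ for which some network

$$\mathcal N(x)=a_0+\sum_{i=1}^s a_i\,\sigma(\langle w_i,x\rangle+b_i),\qquad \sigma(r)=\max\{r,0\},$$

with all parameters in $[-s,s]$, satisfies $y\,\mathcal N(x)\ge1$ for all $x$. Encoding the inputs by $\pm1$ changes $s$ by a factor $O(n)$.

We use four known results.

**Fact A** (Gordan; see Sherstov, 2013a, Theorem 2.2). *$\deg_\pm f\ge T$ if and only if some distribution satisfies $\mathbb E[y\,p(x)]=0$ for all polynomials $p$ of degree less than $T$.*

Thus $\deg_\pm f$ is the number of bits one must inspect to be sure of finding a correlation with the label, whatever the distribution.

**Fact B** (Reichardt, 2011; Aaronson et al., 2021, Theorem 6). *The least degree of a polynomial that approximates a read-once AND/OR/NOT formula on $N$ variables pointwise within $1/3$ is $\Theta(\sqrt N)$.*

**Fact C** (Sherstov, 2013a, Theorem 1.4). *Let $f,f'$ be nonconstant functions on disjoint variables. There are rational functions $r,r'$, with numerators and denominators of degree at most $4\deg_\pm(f\wedge f')$, such that $\|2f-1-r\|_\infty+\|2f'-1-r'\|_\infty<1$.*

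**Fact D** (Sherstov, 2013b). *For every polynomial $p:\{0,1\}^N\to[-1,1]$ and every $\eta>0$, there is a polynomial $\tilde p$ of degree $O(\deg p+\log(1/\eta))$ with $|\tilde p(z+\xi)-p(z)|\le\eta$ for all $z\in\{0,1\}^N$ and $\xi\in[-\frac13,\frac13]^N$.*

## 4 Main Results

By Fact B, every circuit under consideration has threshold degree $O(\sqrt n)$. Almost all of them come close to this bound.

**Theorem 1.** *With probability $1-n^{-\omega(1)}$, a random circuit $C$ has $\deg_\pm C\approx\sqrt n$. In that case there is a distribution under which the label is unbiased and every set of $n^{1/2-o(1)}$ input bits is jointly independent of it.*

**Theorem 2.** *Every regular tree $F$, of any depth and with any fan-ins, has*
$$\deg_\pm F\approx\sqrt{n/R(F)}.$$

For example, the alternating tree with $k$ levels and fan-ins $r,r^2,\dots,r^2$ has $n=r^{2k-1}$ and $R=r$, which gives Sherstov's exponent. An alternating tree with any fixed fan-in has exponent $1/2$. A binary tree in which an evenly spread fraction $\alpha$ of the levels are AND has exponent $\min\{\alpha,1-\alpha\}$.

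Both lower bounds follow from one statement. For $b\in\{0,1\}$, a *$b$-certificate* of a monotone function is a set of variables that forces the value $b$ when all of them are set to $b$.

**Definition.** A **box** of shape $(c_0,c_1)$ is a monotone read-once formula on $c_0c_1$ variables in which, for both $b$, every minimal $b$-certificate has size $c_b$. We call $c_0,c_1$ its *sides* and $c_0c_1$ its *size*.

The following properties are immediate, as are their duals.

- The only box of shape $(1,N)$ is $\mathrm{AND}_N$.
- A box of shape $(c_0,c_1)$ restricts to $\mathrm{AND}_{c_1}$.
- The AND of disjoint boxes of shapes $(c_0,u)$ and $(c_0,v)$ is a box of shape $(c_0,u+v)$.
- Substituting disjoint boxes of shape $(c_0',c_1')$ into a box of shape $(c_0,c_1)$ gives a box of shape $(c_0c_0',c_1c_1')$.

**Definition.** Fix shapes $(c_0^j,c_1^j)$ for $j=1,\dots,m$. A **tower** of height $0$ is a variable. A tower of height $j$ is a box of shape $(c_0^j,c_1^j)$ applied to disjoint towers of height $j-1$. The boxes within a layer may differ. Put

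$$n_j=\prod_{l\le j}c_0^lc_1^l,\qquad Y_b(j)=\min_{0\le i\le j}\sqrt{n_i}\prod_{i<l\le j}c_b^l,\qquad \tau=\min\{Y_0(m),Y_1(m)\}.$$

A regular tree is a tower whose layers are its levels, and then $\tau$ agrees with (1). Let $L=\lceil d^{1/3}\rceil$. A tower is **admissible** if it has at least one layer, at most $2^d$ variables, and every layer consists of boxes of size between $2^L$ and $2^{2L}$.

**Theorem 3.** *For all large $d$, every admissible tower $G$ has $\deg_\pm G\ge\tau(G)\,2^{-O(L^2\log d)}$.*

The proof is in Appendix A, and we outline it here. Going up the tower, we maintain two measures that agree on low-degree polynomials. One should sit on false inputs and the other on true inputs, but each has an erroneous part. We require that this part stay small even after reweighting by $p^2$, for every polynomial $p$ of low degree.

To pass through a box, we deliberately enlarge the erroneous parts of its inputs. An input that falls into an enlarged part has a known value, so we treat it as locked and work with the restricted box. Errors that we have not locked become negligible by comparison. A polynomial can make locks likely, but it must spend degree on each of them, and destroying the box takes about as many locks as a certificate has variables. So the degrees are multiplied by the sides of the box, however its gates are arranged. Losses are paid once per box, and we can afford very deep boxes.

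## 5 Circuits that Contain Towers

Proofs for this section are in Appendix B. We assume that $d$ is large, since the theorems are trivial for bounded $d$.

### 5.1 Regular Trees

**Lemma 4.** *Every regular tree $F$ restricts to an admissible tower $G$ with $\tau(G)\ge 2^{-L^2-L}\tau(F)$.*

The matching upper bound sums over the certificates of a top part of the tree and approximates the rest. Upper bounds for regular trees also appear in Sherstov (2014), and we claim no novelty for this direction.

**Lemma 5.** *For every regular tree $F$ there is a polynomial $p$ of degree $O(\tau(F)\log n)$ with $1\le y\,p(x)\le n^{O(\tau(F))}$ for all $x$.*

Theorem 2 follows from Theorem 3 and these two lemmas.

### 5.2 Random Circuits

A random circuit is far from regular, but every formula contains boxes of many shapes. The next lemma is a form of the Ferrers diagram of Epple and Huang (2020).

**Lemma 6.** *Let $S$ be a set of variables of a monotone read-once formula $F$. There is a downward closed set $\lambda\subseteq\mathbb Z_{\ge1}^2$ with $|\lambda|=|S|$ such that, for every shape in $\lambda$, the formula $F$ restricts to a box of that shape on variables from $S$.*

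Some of these boxes keep all but a logarithmic factor of $S$, though they may be very elongated. In a random circuit, however, a shape and its transpose are equally likely. We can therefore orient each layer against the imbalance of the layers below it. Let $H=\mathrm{OR}_4\circ\mathrm{AND}_2$, where $\circ$ denotes composition with disjoint copies.

**Lemma 7.** *With probability $1-n^{-\omega(1)}$, a random circuit restricts, up to negated inputs, to $G\circ H$ for an admissible tower $G$ with $\tau(G)\ge\sqrt n\,2^{-O(L^2\log d)}$.*

Since $G\circ H$ restricts to $G$, Theorem 1 follows from Theorem 3 and Facts A and B.

## 6 Depth Separation

The pattern matrix method (Sherstov, 2011) turns threshold degree into a lower bound for networks. Proofs for this section are in Appendix C.

**Lemma 8.** *Suppose that $f:\{0,1\}^n\to\{0,1\}$ restricts, up to negated inputs, to $G\circ H$ or to $G\circ\mathrm{AND}_4\circ\mathrm{OR}_2$. Then $2(n+1)\,s(f)^3\ge2^{(\deg_\pm G)/2}$.*

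**Theorem 9.**

1. *Every read-once AND/OR/NOT formula has $\log s=O(\sqrt n\log n)$. With probability $1-n^{-\omega(1)}$, a random circuit $C$ has $\log s(C)\approx\sqrt n$.*
2. *Let $F$ be a regular tree whose levels alternate in type, and let $F'$ be obtained by replacing its bottom gates with variables. Then $\log s(F)\approx\tau(F')$.*

Adjacent levels of the same type can be merged, so the second part covers all regular trees.

The generative distribution of Malach and Shalev-Shwartz (2019, Section 5.2) has full support, so separating it with a margin means separating the whole cube. Their separation therefore holds for almost every circuit, with $2^{\Omega(n^{1/3})}$ improved to $2^{n^{1/2-o(1)}}$. (Their final corollary states $2^{\Omega(n)}$, whereas its proof gives $2^{\Omega(n^{1/3})}$. By the first part of Theorem 9, no AND/OR tree attains the stated bound.)

## 7 Discussion

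Every AND/OR circuit has a distribution under which single bits are correlated with the label. For almost every circuit, another distribution hides the label from all sets of $n^{1/2-o(1)}$ bits. In this class, then, local correlation is supplied by the data, while the need for depth is a typical property of the target.

Our bounds determine exponents only. We do not know whether a random circuit has threshold degree $\Theta(\sqrt n)$. The network lower bounds assume a margin and count the magnitude of the weights as part of the size, and we do not bound the sign-rank. Finally, the composition lemma uses monotonicity, so the typical exponent remains open when XOR gates are also allowed.

## Appendix A. Proof of Theorem 3

Measures are nonnegative and need not be normalized. We write $\mu(p)=\sum_x\mu(x)p(x)$. Degree parameters are real numbers.

**Definition.** Let $0<X_0,X_1\le D$. An **$(X_0,X_1,D)$-witness for $f$ with error $\delta$** is a pair of nonzero measures $\mu_0,\mu_1$ on the inputs of $f$ such that:

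1. $\mu_0(p)=\mu_1(p)$ whenever $\deg p<2D$.
2. For both $b$, the restriction $e_b$ of $\mu_{1-b}$ to $f^{-1}(b)$ satisfies $e_b(p^2)\le\delta\,\mu_1(p^2)$ whenever $\deg p<X_b$.

By the first condition, $\mu_1$ may be replaced by $\mu_0$ in the second. A witness remains one when its degree parameters are lowered, subject to $X_b\le D$. A witness for a restriction of $f$ is a witness for $f$. For a single variable, the two point masses form a $(\frac12,\frac12,\frac12)$-witness with error $0$.

We first show that witnesses bound the threshold degree.

**Lemma 10.** *Let $f,f'$ be nonconstant functions on disjoint variables, with $(X,X,D)$-witnesses of error $1/2$. Then $f\wedge f'$ and $f\vee f'$ have threshold degree at least $X/4$.*

*Proof.* By complementing, it suffices to treat $f\wedge f'$. Suppose the bound fails. By Fact C, one of the two functions, say $f$, satisfies $|2f-1-p/q|<1/2$ everywhere, for some $p,q$ of degree less than $X$ with $q$ nowhere zero. Let $u_1=q+p$ and $u_0=q-p$. On $f^{-1}(b)$ we have $u_{1-b}^2\le u_b^2/9$. Hence

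$$\tfrac12\mu_1(u_{1-b}^2)\le\mu_b(\mathbf 1_{f=b}\,u_{1-b}^2)\le\tfrac19\mu_1(u_b^2).$$

Summing over $b$ gives $\mu_1(u_0^2+u_1^2)=0$. This contradicts $u_0^2+u_1^2\ge2q^2>0$. ∎

In the next lemmas, $f_1,\dots,f_N$ are functions on disjoint blocks of variables. The witness for $f_i$ is $(\mu_0^i,\mu_1^i)$, with erroneous parts $e_0^i,e_1^i$.

**Lemma 11** (Error reduction). *Let $g$ be a box of size $N$ whose sides are at least an integer $t$. If every $f_i$ has an $(X_0,X_1,D)$-witness with error $\delta$, then $g(f_1,\dots,f_N)$ has one with error $(N\delta)^t$.*

*Proof.* Take $\mu_b=\bigotimes_i\mu_b^i$. These agree on every monomial of degree less than $2D$. If $g(f_1,\dots,f_N)=b$, then $f_i=b$ for all $i$ in some set $U$ of size $t$. So, pointwise,

$$e_b\le\sum_{|U|=t}\ \bigotimes_{i\in U}e_b^i\otimes\bigotimes_{i\notin U}\mu_{1-b}^i.$$

For $\deg p<X_b$, apply the second witness condition to the blocks of $U$ one at a time, with the other blocks fixed. Each summand gives $p^2$ mass at most $\delta^t\mu_{1-b}(p^2)$. ∎

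The following lemma says that reweighting by $p^2$ can make only a few rare events likely.

**Lemma 12.** *For $i\in[N]$, let $\pi_i$ be a measure on a finite set $\Omega_i$, each point of which specifies an input to block $i$. Let $B_i\subseteq\Omega_i$ satisfy $\pi_i(\mathbf 1_{B_i}q^2)\le\eta\,\pi_i(q^2)$ for all polynomials $q$ in block $i$ of degree less than $X$. Then, for $\pi=\bigotimes_i\pi_i$ and every polynomial $p$,*

$$\sum_{i=1}^N\pi(\mathbf 1_{B_i}p^2)\le2\Big(\eta N+\frac{\deg p}{X}\Big)\pi(p^2).$$

*Proof.* Let $P_i$ be the orthogonal projection of $L^2(\pi_i)$ onto the polynomials of degree less than $X$, acting on the $i$-th factor of $L^2(\pi)$. Let $Q_i=I-P_i$. Then

$$\|\mathbf 1_{B_i}p\|^2\le2\|\mathbf 1_{B_i}P_ip\|^2+2\|Q_ip\|^2\le2\eta\|p\|^2+2\|Q_ip\|^2.$$

The functions $p_S=\prod_{i\in S}Q_i\prod_{i\notin S}P_i\,p$ are orthogonal and sum to $p$. If $|S|>\deg p/X$, then each monomial of $p$ has degree less than $X$ in some block of $S$, so $p_S=0$. Therefore

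$$\sum_i\|Q_ip\|^2=\sum_S|S|\,\|p_S\|^2\le\frac{\deg p}{X}\|p\|^2.\qquad∎$$

Fix a box $g$ of shape $(c_0,c_1)$ and size $N$. Call a partial assignment $\rho\in\{0,1,*\}^N$ **$b$-heavy** if at least $c_b/2$ of its entries equal $b$.

**Lemma 13.** *There is an absolute constant $\gamma\in(0,1]$ with the following property. For every $\epsilon\in(0,1)$ and every $\rho$, there are probability distributions $\nu_0^\rho,\nu_1^\rho$ on the completions of $\rho$ that agree on polynomials of degree less than $\gamma\epsilon\sqrt N$, and such that, for both $b$,*

$$\rho\text{ is not }b\text{-heavy}\quad\Longrightarrow\quad\nu_{1-b}^\rho(g=b)\le\epsilon.\tag{2}$$

*Proof.* Suppose that $\rho$ is $a$-heavy for some $a\in\{0,1\}$. Let both distributions be the point mass on the completion of $\rho$ by $a$'s. If $\rho$ is not $(1-a)$-heavy, this completion contains no $(1-a)$-certificate, so $g$ equals $a$ on it and (2) holds.

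Now suppose that $\rho$ is heavy for neither value. A $b$-certificate of $g|_\rho$, together with the $b$-entries of $\rho$, is a $b$-certificate of $g$. So every $b$-certificate of $g|_\rho$ has more than $c_b/2$ variables. The number of variables of a monotone read-once formula is at least the product of its two smallest certificate sizes, one for each value. This is the length–width inequality of Moore and Shannon (1956), and it follows at once by induction on the formula. Thus $g|_\rho$ is a read-once formula on more than $N/4$ variables.

A polynomial that approximates $g|_\rho$ within $(1-\epsilon)/2$ yields one with error $1/3$, after composition with a univariate polynomial of degree $O(1/\epsilon)$ given by Jackson's theorem. By Fact B, its degree is therefore at least $\gamma\epsilon\sqrt N$ for a suitable $\gamma$. Linear programming duality gives a function $\psi$ that is orthogonal to all polynomials of smaller degree, with $\|\psi\|_1=2$ and $\langle\psi,g|_\rho\rangle>1-\epsilon$. Let $\nu_1^\rho$ and $\nu_0^\rho$ be its positive and negative parts. They are probability distributions and $\nu_1^\rho(g)-\nu_0^\rho(g)>1-\epsilon$, which gives (2). ∎

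We now come to the main step.

**Lemma 14** (Composition). *Let $g$ be a box of shape $(c_0,c_1)$ and size $N$, and let $0<\epsilon\le1/12$. Suppose that every $f_i$ has an $(X_0,X_1,D)$-witness with error $\delta\le\epsilon^2/N^2$. Then $F=g(f_1,\dots,f_N)$ has an $(X_0',X_1',D')$-witness with error $12\epsilon$, where*

$$D'=\gamma\epsilon\sqrt N\,D,\qquad X_b'=\gamma\epsilon\min\{c_bX_b,\ D\}.$$

*If $g$ is $\mathrm{AND}_N$ or $\mathrm{OR}_N$, one may take $X_b'=\gamma\epsilon\min\{c_bX_b,\ \sqrt N\,D\}$.*

*Proof.* Let $\Lambda=N/\epsilon$. For $\rho\in\{0,1,*\}^N$ and a completion $z$ of $\rho$, define

$$\pi_{\rho,z}=\bigotimes_{i:\rho_i\ne*}\Lambda e^i_{\rho_i}\ \otimes\bigotimes_{i:\rho_i=*}\mu^i_{z_i},\qquad\quad \mu_b'=\sum_\rho\ \mathbb E_{z\sim\nu_b^\rho}\,\pi_{\rho,z}.$$

Call block $i$ *locked* if $\rho_i\ne*$, and *free* otherwise. Under $\pi_{\rho,z}$, every locked block satisfies $f_i=z_i$. The measures $\mu'_b$ are nonzero, because of the term with no locks.

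*Agreement.* Let $k=\gamma\epsilon\sqrt N$. A monomial of degree less than $2kD$ has degree at least $2D$ in fewer than $k$ blocks. Its integral under $\pi_{\rho,z}$ depends only on the coordinates of $z$ for those blocks. By Lemma 13, its integrals under $\mu_0'$ and $\mu_1'$ are equal.

*Heavy assignments are rare.* Fix $b$ and a polynomial $p$ with $\deg p<\epsilon c_bX_b$. Let $w_\rho=\pi_{\rho,z}(p^2)$, where $z$ is the completion of $\rho$ by ones, and let $w=\sum_\rho w_\rho$.

Let $\Omega_i$ consist of three copies of the inputs of block $i$, marked $0$, $1$ and $*$, with the measures $\Lambda e_0^i$, $\Lambda e_1^i$ and $\mu_1^i$ respectively. Let $B_i$ be the copy marked $b$. Lemma 12 applies with $X=X_b$ and $\eta=\Lambda\delta\le\epsilon/N$. By Markov's inequality,

$$\sum_{\rho\ b\text{-heavy}}w_\rho\le\frac2{c_b}\cdot2(\epsilon+\epsilon c_b)\,w\le8\epsilon w.\tag{3}$$

*The error for a general box.* Assume in addition that $\deg p<D$. Then $\pi_{\rho,z}(p^2)=w_\rho$ for every completion $z$, so $\mu_1'(p^2)=w$. We bound the $p^2$ mass of the event $F=b$ under $\mu'_{1-b}$. On this event, either $g(z)=b$, or some free block has $f_i\ne z_i$.

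By (2) and (3), the first possibility contributes at most $9\epsilon w$.

For the second, restricting a free block $i$ to $f_i\ne z_i$ replaces its factor by $e^i_{1-z_i}$. The resulting mass is $w_{\rho'}/\Lambda$, where $\rho'$ is $\rho$ with entry $i$ set to $1-z_i$. Each $\rho'$ arises from at most $N$ pairs $(\rho,i)$, so the total is at most $Nw/\Lambda=\epsilon w$.

The error is thus at most $10\epsilon$, which proves the first claim.

*The error for AND.* Let $g=\mathrm{AND}_N$. The case of OR follows by complementing. For $b=0$ the two formulas for $X_0'$ coincide, since $c_0=1$ and $X_0\le D$. So let $b=1$ and $\deg p<\gamma\epsilon\min\{NX_1,\sqrt ND\}$.

Only assignments in $\mathcal R=\{1,*\}^N$ contribute to the event $F=1$. Let $w^+=\sum_{\rho\in\mathcal R}w_\rho$. Omitting the copy marked $0$ in the proof of (3) shows that the $1$-heavy members of $\mathcal R$ have total weight at most $8\epsilon w^+$.

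Let $\rho\in\mathcal R$, and let $z$ be a completion with zero set $Z$. The restriction of $\pi_{\rho,z}$ to $F=1$ is pointwise at most $\Lambda^{-|Z|}\pi_{\rho',\mathbf 1}$, where $\rho'$ is $\rho$ with the entries in $Z$ set to $1$. By (2), the terms with $Z=\emptyset$ contribute at most $\epsilon w^++8\epsilon w^+$ to $\mu_0'(\mathbf 1_{F=1}p^2)$. The pair $(\rho',Z)$ determines $(\rho,z)$, so the other terms contribute at most

$$\big((1+1/\Lambda)^N-1\big)w^+\le2\epsilon w^+.$$

No member of $\mathcal R$ is $0$-heavy, so (2) gives $\nu_1^\rho(\mathbf 1)\ge1-\epsilon$ on $\mathcal R$. Hence $\mu_1'(p^2)\ge(1-\epsilon)w^+$, and the error is at most $11\epsilon/(1-\epsilon)\le12\epsilon$. ∎

It remains to alternate composition and error reduction along the tower.

*Proof of Theorem 3.* The height $m$ is at most $d/L\le L^2$. Set

$$t=\lceil3d\rceil,\qquad\epsilon=2^{-4L}/24,\qquad\delta=2^{-t},\qquad K=2^{L^2}.$$

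For large $d$ we have $t^2\le2^L$ and $\delta\le\epsilon^2/2^{2d}$.

*Partitioning the layers.* Among the layers $1,\dots,m-1$, call two adjacent layers a *corrector* if their combined shape has both sides at least $t$. Choose a maximal family of disjoint correctors. Divide the layer indices into at most $L$ intervals of length at most $L$. Among the members of the family that begin in a given interval, keep only the first and the last. At most $2L$ correctors are kept, and the remaining layers form at most $2L+1$ maximal runs, called *segments*.

Call a segment *short* if it has at most $L$ layers, and *long* otherwise. A segment that contains a discarded corrector lies within one interval, so it is short. By maximality, a long segment contains no corrector at all.

Every layer has a side of at least $t$, because its size is at least $t^2$. If a layer of a long segment has $c_b\ge t$, then its neighbors in the segment have $c_{1-b}<t$, and hence $c_b\ge t$ as well. So for each long segment there is a value $b$ such that $c_{1-b}<t$ in all of its layers.

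*The induction.* We pass upward through the segments and the kept correctors. On reaching height $j$, we maintain that every subtower of that height has a witness with parameters

$$\big(\theta Y_0(j)/K,\ \ \theta Y_1(j)/K,\ \ \theta\sqrt{n_j}\big).$$

The error is at most $\delta$ at height $0$ and after a corrector, and at most $12\epsilon$ after a segment. Initially $\theta=1/2$.

Suppose that the next piece leads from height $j$ to height $j'$, and has combined shape $(c_0,c_1)$ and size $N$. By definition,

$$n_{j'}=Nn_j,\qquad Y_b(j')\le\min\big\{c_bY_b(j),\ \sqrt{Nn_j}\big\}.\tag{4}$$

- *A corrector.* Here $N\le2^{4L}$. Lemma 11 reduces the error to $(12\epsilon N)^t\le\delta$. By (4), it suffices to multiply $\theta$ by $2^{-4L}$.
- *A short segment.* The incoming error is at most $\delta\le\epsilon^2/N^2$, so Lemma 14 applies. Since $\sqrt N\le K$, it gives
$$X_b'=\gamma\epsilon\theta\min\{c_bY_b(j)/K,\ \sqrt{n_j}\}\ge\gamma\epsilon\theta\,Y_b(j')/K$$
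and $D'=\gamma\epsilon\theta\sqrt{n_{j'}}$. We multiply $\theta$ by $\gamma\epsilon$.
- *A long segment with $r$ layers.* One side of the combined shape is less than $t^r$. Restrict the combined box to an AND or an OR, reducing that side to $1$ and keeping the other. This is possible because subtowers can be fixed to either value. By (4) and the last claim of Lemma 14, it suffices to multiply $\theta$ by $\gamma\epsilon t^{-r}$.

At height $m-1$, the error is at most $1/2$ and

$$\theta\ge\tfrac12\,2^{-8L^2}(\gamma\epsilon)^{2L+1}\,t^{-L^2}=2^{-O(L^2\log d)}.$$

The top box restricts to the AND or the OR of two of its inputs. Also $Y_b(m-1)\ge2^{-2L}\tau(G)$ for both $b$. Lemma 10 now gives $\deg_\pm G\ge\theta\,2^{-2L}\tau(G)/(4K)$, as required. ∎

## Appendix B. Proofs of Section 5

We use two consequences of (1). Splitting a level into several levels of the same type leaves $\tau$ unchanged. Reducing one fan-in by a factor $\phi$ is a restriction, and it divides $\tau$ by at most $\phi$. Deleting a level is the case in which its fan-in is reduced to $1$.

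*Proof of Lemma 4.* At most $L^2$ fan-ins exceed $2^L$. Round each of them down to a power of two and split its level into binary levels. This divides $\tau$ by at most $2^{L^2}$, and now all fan-ins are at most $2^L$.

Group the levels from the bottom, closing a group as soon as the product of its fan-ins reaches $2^L$. Each group consists of boxes of size between $2^L$ and $2^{2L}$. Delete the leftover top levels, which divides $\tau$ by at most $2^L$. The groups form an admissible tower. Its value of $\tau$ is a minimum over fewer cuts than in (1), so grouping does not decrease it. ∎

*Proof of Lemma 5.* Let $j$ attain the minimum in (1). By duality, assume that $A=A_j\le O_j$. The formula given by the top $j$ levels has at most $n^A$ minimal $1$-certificates, each of size $A$. Its inputs are formulas on $n'=n/(A_jO_j)$ variables, which by Fact B have $1/3$-approximations of degree $O(\sqrt{n'})$.

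For each certificate, apply Fact D to the product of its $A$ inputs, with $\eta=n^{-A}/4$, and substitute these approximations. The degree is $O(A\sqrt{n'}\log n)=O(\tau(F)\log n)$. The sum $P$ of the resulting polynomials is within $1/4$ of the number of satisfied certificates. Since $A\le\tau(F)$, the polynomial $p=4P-2$ has the stated properties. ∎

*Proof of Lemma 6.* Write $F$ with binary gates and use induction. For a variable, take $\lambda=\{(1,1)\}$ if it belongs to $S$, and $\lambda=\emptyset$ otherwise.

Let $F=F'\wedge F''$. Let $r'(c)$ and $r''(c)$ count the shapes with first coordinate $c$ in the sets for $F'$ and $F''$. Define

$$\lambda=\{(c_0,c_1):1\le c_1\le r'(c_0)+r''(c_0)\}.$$

The cardinalities add, and $\lambda$ is downward closed because $r'$ and $r''$ are nonincreasing. Given a shape in $\lambda$, write $c_1=u+v$ with $0\le u\le r'(c_0)$ and $0\le v\le r''(c_0)$. Restrict $F'$ to a box of shape $(c_0,u)$, or to the constant $1$ if $u=0$. Treat $F''$ in the same way with $v$. The result is a box of shape $(c_0,c_1)$. The case of OR is dual. ∎

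*Proof of Lemma 7.* We may assume that the gates are independent and uniform in $\{\wedge,\vee\}$. Set

$$h=2L,\qquad\ell=h-\lceil4\log h\rceil,\qquad\kappa=\frac1{2h+2}.$$

For large $d$ we have $L\le\ell\le2L$. We will choose deterministic shapes $(2^{u_j},2^{\ell-u_j})$ for $j=1,2,\dots$. Call a tree of depth $3+jh$ *good* if it restricts to $G\circ H$ for a tower $G$ with the first $j$ shapes. We maintain two properties:

1. A random tree of depth $3+jh$ is good with probability at least $\kappa$.
2. The sum $\beta_j=\sum_{i\le j}(2u_i-\ell)$ lies in $[-\ell,\ell]$.

For $j=0$, the tree computes $H$ with probability at least $2^{-7}\ge\kappa$.

Now consider a tree of depth $3+(j+1)h$. Its top $h$ levels form a random formula $\Phi$ on $2^h$ inputs. Let $S$ be the set of inputs whose subtrees are good. It is independent of $\Phi$. By Chebyshev's inequality, $|S|\ge\kappa2^h/2$ with probability at least $1/2$.

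Suppose this happens. At most $M(1+\ln M)$ shapes have size at most $M$, and no box in $\Phi$ has size above $2^h$. So the set $\lambda$ of Lemma 6 contains a shape of size at least $|S|/(h+1)$. Rounding its sides down to powers of two leaves size at least $2^h/(16(h+1)^2)\ge2^\ell$. Hence $\lambda$ contains $(2^u,2^{\ell-u})$ for some $u\in\{0,\dots,\ell\}$.

Let $E_u$ be the event that $\Phi$ restricts to a box of shape $(2^u,2^{\ell-u})$ on inputs from $S$. We have shown that some $u$ satisfies $\mathbb P[E_u]\ge1/(2\ell+2)\ge\kappa$. Exchanging AND and OR throughout $\Phi$ preserves the joint law of $(\Phi,S)$ and transposes the shapes of its boxes. So $\mathbb P[E_{\ell-u}]=\mathbb P[E_u]$.

Choose $u_{j+1}\in\{u,\ell-u\}$ with $(2u_{j+1}-\ell)\beta_j\le0$. This preserves the second property. On the event $E_{u_{j+1}}$ the tree is good, since the unused subtrees can be fixed to any required values. This preserves the first property.

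Let $m$ be the largest integer with $3+mh\le d-L^2$. The circuit has at least $2^{L^2}$ disjoint subtrees of depth $3+mh$, and it restricts to each of them. The probability that none is good is at most $\exp(-\kappa2^{L^2})=n^{-\omega(1)}$.

A good subtree gives an admissible tower $G$ on $2^{m\ell}$ variables, where $m\ell\ge d-O(L^2\log d)$. By the second property, the two sides of any run of consecutive layers differ by a factor of at most $2^{2\ell}$. Hence $\tau(G)\ge2^{m\ell/2-\ell}$, which is the claimed bound. ∎

## Appendix C. Proofs of Section 6

*Proof of Lemma 8.* Let $G$ have $N$ inputs and let $T=\deg_\pm G$. We may assume that $T\ge1$. For each $i\in[N]$, take $u_i\in\{0,1\}^2$ and $v_i=(j,c)\in\{1,2\}\times\{0,1\}$, and put $z_i=u_{i,j}\oplus c$. Then

$$z_i=\bigvee_{j',c'}\big([u_{i,j'}\ne c']\wedge[v_i=(j',c')]\big)=\bigwedge_{j',c'}\big([u_{i,j'}\ne c']\vee[v_i\ne(j',c')]\big).$$

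So we can make each input of $f$ a function of $u$ alone or of $v$ alone, in such a way that $f$ becomes $G(z(u,v))$.

By Fact A there is a function $\psi$ with $\|\psi\|_1=1$ and $(2G-1)\psi\ge0$ that is orthogonal to all polynomials of degree less than $T$. Define the $4^N\times4^N$ matrix $\Psi(u,v)=8^{-N}\psi(z(u,v))$. Every $z$ has $8^N$ preimages. Hence the entries of $\Psi$ sum to zero, and a network $\mathcal N$ attaining $s=s(f)$ satisfies $\langle\Psi,\mathcal N\rangle\ge1$.

Let $W$ be the $4\times4$ matrix with entries $(-1)^{u_j\oplus c}$, and let $J$ be the all-ones matrix. Then $\|W\|=\sqrt8$, $\|J\|=4$ and $WJ=JW=0$. The Fourier expansion of $\psi$ gives

$$\Psi=8^{-N}\sum_{|S|\ge T}\hat\psi(S)\ W^{\otimes S}\otimes J^{\otimes([N]\setminus S)},\qquad|\hat\psi(S)|\le2^{-N}.$$

The summands have mutually orthogonal row spaces and mutually orthogonal column spaces, so $\|\Psi\|\le4^{-N}2^{-T/2}$. The sum of $\Psi$ over any combinatorial rectangle is therefore at most $2^{-T/2}$ in absolute value.

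Each neuron has the form $\sigma(\alpha(u)+\beta(v))$ with $|\alpha|,|\beta|\le M=(n+1)s$, and

$$\sigma(\alpha+\beta)=\int_{-M}^M\mathbf 1[\alpha>r]\,\mathbf 1[\beta>-r]\,dr.$$

Its inner product with $\Psi$ is thus at most $2M\,2^{-T/2}$ in absolute value. Summing over the neurons gives $1\le s^2\cdot2M\,2^{-T/2}$. ∎

*Proof of Theorem 9.* We begin with the upper bounds. Suppose that $p$ has degree $k\ge1$ and satisfies $1\le y\,p\le M$ on the cube. Its multilinear form has at most $(n+1)^k$ monomials. By Möbius inversion, their coefficients are at most $2^kM$ in absolute value. Any AND of literals is a single neuron with parameters at most $n$ in absolute value. Hence $\log s=O(k\log n+\log M)$, and Fact B gives the upper bound in the first part.

For the second part, assume by duality that the bottom gates of $F$ are AND, and apply Lemma 5 to $F'$. A monomial in the outputs of the bottom gates is again an AND of inputs. So $\log s(F)=O(\tau(F')\log^2n)$.

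We turn to the lower bounds. Since $s\ge2$, Lemma 8 gives $\log s(f)=\Omega(\deg_\pm G/\log n)$. Together with Lemma 7 and Theorem 3, this proves the first part.

For the second part, we may assume that $F'$ has at least $256$ inputs, since otherwise the bound is trivial. Restrict the bottom AND gates of $F$ to fan-in two. Round the three lowest fan-ins of $F'$ (all of them, if there are fewer) down to powers of two, and split these levels into binary ones. Consider the three lowest binary levels of the resulting $F'$. The lowest is OR.

If one of the other two is also OR, delete the remaining one. Together with the bottom AND gates, this leaves copies of $H$. Otherwise both are AND, and deleting the bottom AND level of $F$ leaves copies of $\mathrm{AND}_4\circ\mathrm{OR}_2$.

In either case, the levels above these copies form a regular tree $G$ with $\tau(G)\ge\tau(F')/64$. Lemma 8 and Theorem 2 complete the proof. ∎
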